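\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\sz}{\tilde z}
\newcommand{\sx}{\tilde x}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CMI}{\mathrm{CMI}}
\newcommand{\eCMI}{\mathrm{eCMI}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\Hel}{\mathrm{Hel}^2}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
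\allowdisplaybreaks

\title{The information complexity of VC learning:\\
deterministic learners, proper learners and sharp constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang \cite{HW26} showed that every class of VC-dimension $d$ has a learner whose worst-case evaluated conditional mutual information (eCMI) is $O(d)$ in the realizable case. Their learner is randomized and may err on its training sample, and their bound is about $9600d$ bits. We give a \emph{deterministic} learner with \emph{zero} training error whose worst-case eCMI is at most $60d$ bits, and we show that no learner with zero training error can guarantee less than $2d$.

We then bound the conditional mutual information (CMI) of the entire output hypothesis. For every fixed marginal distribution there is a \emph{proper} learner with zero training error and CMI at most $3d$ bits, and the constant $3$ is exactly optimal for such learners. Proper learning with CMI $O(d)$ remains possible when the marginal is an unknown member of a totally bounded family that can be estimated at rate $O(d/n)$ in squared Hellinger distance.
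\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

In realizable PAC learning, a learner sees $n$ independent points from a marginal distribution $\mu$, labeled by an unknown member of a concept class $\cH\subseteq\{0,1\}^{\cX}$, and must predict the label of a new point. If $\cH$ has VC-dimension $d$, the one-inclusion graph algorithm \cite{HLW94} has expected error at most $d/(n+1)$, and this order is optimal. We ask how much a learner with this order of error has to reveal about its sample.

\paragraph{Bounds from Mutual Information.}
The mutual information between the sample and the output controls the generalization gap \cite{RZ16,XR17}. For a known marginal it can be made finite by passing to a finite cover of the class \cite{XR17}, and an average-case version is studied in \cite{NY19}. In general, however, it can be unbounded for every proper consistent learner, already for thresholds \cite{BMNSY18}.

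\paragraph{Conditional Mutual Information and Earlier Work.}
Steinke and Zakynthinou \cite{SZ20} fix $n$ pairs of examples and train on a random member of each pair. The CMI is the information that the output carries about these $n$ choices. The eCMI is the information carried by the losses of the output on the $2n$ examples. They constructed a proper learner with CMI $O(d\log n)$ and conjectured that $O(d)$ is attainable \cite{SZ20open}.

Haghifam, Dziugaite, Moran and Roy \cite{HDMR21} refuted the conjecture for proper learners that must handle all marginals. They also proved that a stable compression scheme of size $k$ has CMI at most $2k$ bits. This cannot give a linear bound for all classes, because stable schemes may need size $\Omega(d^2)$ \cite{HS26}. The optimal risk was recovered from a leave-one-out form of eCMI in \cite{HMRD22}.

The work closest to ours is that of Hanneke and Wang \cite{HW26}. From a base learner with expected error $R(m)$, they build a randomized majority of five with worst-case eCMI at most $1920\,nR(n/5)$ and expected training error at most $5R(n/5)$. With $R(m)=d/(m+1)$ these bounds are about $9600d$ and $25d/n$. Their deterministic result, $192\,nR(n/3)$, concerns only the distributional eCMI.

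\paragraph{Main Results.}
We first remove both the randomness and the training error from the main theorem of \cite{HW26}. Every base learner can be converted into a deterministic consistent learner with worst-case eCMI at most $22\,nR(\lfloor n/5\rfloor)$ (Theorem~\ref{thm:general}). For VC classes we obtain $60d$ (Theorem~\ref{thm:det}). These are bounds on the entropy of the loss vector itself.

We next pass from the losses to the whole hypothesis, and from improper to proper learners. If the learner may depend on the marginal, or on the unlabeled supersample, then the optimal CMI of proper consistent learning, in the worst case over classes and sample sizes, is exactly $3d$ bits (Theorems~\ref{thm:three} and~\ref{thm:lower}). In particular, the realizable conjecture of \cite{SZ20open} holds in its proper form for every fixed marginal. Exact knowledge of the marginal is not needed: a family of marginals with squared Hellinger risk $r_{n-1}$ costs $O(d+nr_{n-1})$ bits (Theorem~\ref{thm:family}).

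For proper learners some restriction on the marginal is necessary \cite{HDMR21}. We do not settle whether one improper learner can have CMI $O(d)$ under all marginals at once.

\paragraph{Overview of Techniques.}
As in \cite{HW26}, we bound the eCMI by a sum of binary entropies, and we use a vote to shrink small error probabilities, an idea they take from \cite{AHLZ24}. Their analysis needs independent voters, which is why they partition the sample at random. We vote over \emph{all} subsamples of a given size, which is the deterministic form of bagging \cite{Bre96,Lar23}. The voters are then dependent, but each training example is read by only a small fraction of them. The entropy argument for read-$k$ families \cite{GLSS15} turns this into a superlinear decay of the error probability.

Our proper learners sample from a posterior. We bound their CMI one pair at a time, as \cite{HDMR21} do for stable compression. Averaged over the prior, the cost of a pair is at most three times the posterior variance of one label, and these variances sum to at most $d$ \cite{Hau95}. The \emph{risk} of posterior sampling was bounded in this way by Haussler, Kearns and Schapire \cite{HKS94}. Asilis et al.\ \cite{ADDST25} used a minimax argument to obtain proper Bayesian learners with near-optimal risk under a known marginal. Our contribution here is the bound on information, with its exact constant. The lower bounds use root-to-leaf paths in wide trees, in the spirit of the risk lower bound of \cite{LLS01}.

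\section{Preliminaries}

\subsection{CMI and evaluated CMI}

A \emph{supersample} is an array $\sz=(z_{i,b})_{i\in[n],\,b\in\{0,1\}}$ of examples $z_{i,b}=(x_{i,b},y_{i,b})$. It is \emph{realizable} if some $h\in\cH$ agrees with all of its labels. Let $\sigma$ be uniform on $\{0,1\}^n$. The training sample is $\sz_\sigma=(z_{i,\sigma_i})_{i\in[n]}$, and the other $n$ examples are \emph{ghosts}.

\begin{definition}[\cite{SZ20}]
Let $A$ be a learner, and let $L_{i,b}=\one[A(\sz_\sigma)(x_{i,b})\ne y_{i,b}]$ be its losses. Put
\[
\CMI_{\sz}(A)=I(A(\sz_\sigma);\sigma),\qquad \eCMI_{\sz}(A)=I(L;\sigma).
\]
The \emph{worst-case} quantity $\eCMI(A)$ is the supremum of $\eCMI_{\sz}(A)$ over realizable $\sz$. The \emph{distributional} quantities $\CMI_{\D}(A)$ and $\eCMI_{\D}(A)$ are the expectations over $\sz\sim\D^{2n}$.
\end{definition}

Information is measured in bits. By data processing, $\eCMI_{\sz}(A)\le\CMI_{\sz}(A)\le n$. A learner is \emph{consistent} if it has zero training error on every realizable sample, and \emph{proper} if its output always belongs to $\cH$.

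\subsection{Generalization from eCMI}

Let $\er_{\D}(h)=\PP_{(x,y)\sim\D}(h(x)\neq y)$. For a consistent learner and a realizable $\D$,
\begin{equation}\label{eq:gen}
\E_{S\sim\D^n}\,\er_{\D}(A(S))\le \frac{\eCMI_{\D}(A)}{n}.
\end{equation}
Bounds of this form go back to \cite{SZ20}. To verify \eqref{eq:gen}, note that a loss in pair $i$ identifies the ghost of that pair. So $I(L;\sigma_i)$ is at least the probability of such a loss, and it remains to sum over $i$ using Lemma~\ref{lem:coord} below. Each of our $O(d)$ bounds therefore certifies the optimal rate $O(d/n)$.

\subsection{Consequences of finite VC-dimension}

Throughout, $\cH$ is a class of measurable functions with VC-dimension $d\ge1$, and $n\ge1$.

\begin{fact}[One-inclusion rule \cite{HLW94}]\label{fact:oig}
There is a deterministic learner, invariant under reordering of its input, with the following property. In every realizable sequence of $m+1$ examples, at most $d$ examples are misclassified when the learner is trained on the other $m$. In particular, its expected error from $m$ i.i.d.\ examples is at most $d/(m+1)$.
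\end{fact}

\begin{fact}[\cite{Dud78,Hau95}]\label{fact:cover}
For every distribution $\mu$ on $\cX$, the class $\cH$ is totally bounded in $L^1(\mu)$.
\end{fact}

\subsection{Our Contributions}

The first two theorems are in the setting of \cite{HW26} and make no further assumption.

\begin{theorem}\label{thm:general}
Let $m=\lfloor n/5\rfloor$, and let $\cB$ be a deterministic base learner with $\E_{S\sim\D^m}\er_{\D}(\cB(S))\le R(m)$ for every realizable $\D$. Then there is a deterministic consistent learner $A$ with
\[
\eCMI(A)\le 22\,nR(m).
\]
This holds for classes with any set of labels.
\end{theorem}

\begin{theorem}\label{thm:det}
There is a deterministic consistent learner $A$ for $\cH$ with $\eCMI(A)\le 60d$.
\end{theorem}

The next two theorems concern the whole hypothesis. Write $\D_{\mu,h}$ for the law of $(x,h(x))$ with $x\sim\mu$. For an unlabeled supersample $\sx\in\cX^{2n}$, write $\sx^h$ for its labeling by $h$.

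\begin{theorem}\label{thm:three}
In each of the following cases there is a randomized proper consistent learner $A$ with the stated guarantee.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Given a finitely supported prior $\pi$ on $\cH$: \ $\E_{h\sim\pi}\CMI_{\sx^h}(A)\le 3d$ for every $\sx$.
\item Given a marginal $\mu$: \ $\CMI_{\D_{\mu,h}}(A)\le 3d$ for every $h\in\cH$.
\item Given an unlabeled supersample $\sx$: \ $\CMI_{\sx^h}(A)\le 3d$ for every $h\in\cH$.
\end{enumerate}
\end{theorem}

For a family $\cM$ of marginals, let
\[
r_m(\cM)=\inf_{\hat\mu}\,\sup_{\mu\in\cM}\E\,\Hel(\mu,\hat\mu),
\qquad \Hel(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,
\]
where $\hat\mu$ ranges over estimators based on $m$ i.i.d.\ points from $\mu$.

\begin{theorem}\label{thm:family}
Let $\cM$ be totally bounded in total variation. There is a randomized proper consistent learner $A$ such that, for all $\mu\in\cM$ and $h\in\cH$,
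\[
\CMI_{\D_{\mu,h}}(A)\le 17d+8n\,r_{n-1}(\cM).
\]
\end{theorem}

For example, a finite family has $r_{n-1}\le(\ln|\cM|)/n$ \cite{YB99}, so any $2^{O(d)}$ marginals can be handled together with CMI $O(d)$. For the Gaussians $N(\theta,I_k)$ with $\theta$ in a bounded set, the sample mean gives $r_m\le k/(4m)$, and the CMI is $O(d+k)$ for every class on $\mathbb{R}^k$.

Our lower bound shows that the constant $3$ is optimal in all three parts of Theorem~\ref{thm:three}, even if CMI is weakened to eCMI.

\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\varepsilon>0$ there is a finite class $\cH$ of VC-dimension $d$ such that, for all large $n$, there are $\sx\in\cX^{2n}$ and a marginal $\mu$ with the following property. Let $h$ be uniform on $\cH$. For every consistent learner $A$, both
\[
\E_h\,\eCMI_{\sx^h}(A)\qquad\text{and}\qquad \E_h\,\eCMI_{\D_{\mu,h}}(A)
\]
are at least $2d-\varepsilon$. If $A$ is also proper, both are at least $3d-\varepsilon$.
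\end{theorem}

\subsection{Notation}

We write $\log$ for the logarithm to base $2$, $H$ for entropy, and $h_2$ for the binary entropy function. The vector $\sigma_{-i}$ is $\sigma$ without its $i$-th coordinate, and $|L|$ is the number of nonzero losses. The symbol $\Var(Y\mid V)$ denotes the \emph{averaged} conditional variance $\E(Y-\E[Y\mid V])^2$. Base learners in distributional statements are assumed measurable, as usual.

\section{Our Approach}

\subsection{A deterministic voting learner}

Let $Q$ be a distribution on tuples $\omega\in[n]^m$, and let $S_\omega$ be the subsample of $S$ indexed by $\omega$. The distribution $Q$ only supplies voting weights. Nothing is sampled from it.

\medskip
\begin{algorithm}[H]
\KwIn{A sample $S$ of $n$ examples, a base learner $\cB$, weights $Q$.}
\KwResult{A classifier, whose value at $x$ is computed as follows.}
If $x$ occurs in $S$, return the label of its first occurrence.

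Otherwise, if some label $y$ has $Q\{\omega:\cB(S_\omega)(x)=y\}>1/2$, return $y$.

Otherwise return a fixed default label.
\caption{\textsc{Vote}$(S,\cB,Q)$}\label{alg:vote}
\end{algorithm}
\medskip

This learner is deterministic and consistent. On a realizable supersample,
\begin{equation}\label{eq:voteerr}
L_{i,b}=1\quad\Longrightarrow\quad \sigma_i\ne b\ \text{ and }\ Q\{\omega:\cB((\sz_\sigma)_\omega)\text{ errs on }z_{i,b}\}\ge\tfrac12 .
\end{equation}

\subsection{A posterior sampling learner}

Let $\pi$ be a prior on finitely many pairs $\theta=(\mu_\theta,h_\theta)$ with $h_\theta\in\cH$. Let $f_\theta$ be the density of $\mu_\theta$ with respect to a common dominating measure.

\medskip
\begin{algorithm}[H]
\KwIn{A realizable sample $S=((x_i,y_i))_{i\in[n]}$, a prior $\pi$.}
\KwResult{A concept in $\cH$ that is consistent with $S$.}
Give each $\theta$ the weight $\pi(\theta)\prod_{i}f_\theta(x_i)\one[h_\theta(x_i)=y_i]$.

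If some weight is positive, draw $\theta$ in proportion to the weights and return $h_\theta$.

Otherwise return a consistent concept chosen by a fixed fallback rule.
\caption{\textsc{Posterior}$(S,\pi)$}\label{alg:post}
\end{algorithm}
\medskip

We denote this learner by $A_\pi$. For a prior on concepts alone, or when all $\mu_\theta$ coincide, we take $f_\theta\equiv1$. Then $A_\pi$ samples from $\pi$ conditioned on consistency and makes no use of the marginal.

\subsection{Proof Overview}

\paragraph{The voting learner.}
Fix a supersample, and let $e_{i,b}$ be the probability that a voter which does not read pair $i$ errs on $z_{i,b}$. For an optimal base learner, $\sum e_{i,b}=O(d)$. This alone does not bound the entropy, because $h_2(e)/e$ is unbounded. We show that the vote errs with probability $O(e_{i,b}^{\,c})$ for some $c>1$. The entropy of $L_{i,b}$ is then $O(e_{i,b})$, and we can sum.

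\paragraph{The posterior sampler.}
For a prior on concepts, exchanging the two members of a pair changes the posterior only by removing the concepts that err on one of them rather than the other. The information about that pair is thus controlled by two error probabilities, with no logarithm. When the marginal is unknown, the location of a point also moves the posterior, and we charge this to the Hellinger risk. In both cases a minimax argument removes the prior.

\section{Reduction to single pairs}

We record three standard inequalities.

\begin{lemma}\label{lem:coord}
For every random variable $W$ jointly distributed with $\sigma$,
\[
\sum_{i}I(W;\sigma_i)\le I(W;\sigma)\le\sum_i I(W;\sigma_i\mid\sigma_{-i}).
\]
\end{lemma}
\begin{proof}
The chain rule and the fact that conditioning reduces entropy give
\[
\sum_iH(\sigma_i\mid W)\ge H(\sigma\mid W)\ge\sum_iH(\sigma_i\mid W,\sigma_{-i}).
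\]
Subtract each of the three expressions from $n$.
\end{proof}

\begin{lemma}\label{lem:power}
For $p\in[0,1]$ we have $h_2(p)\le1.76\,p^{1/2}$ and $h_2(p)\le 2.23\,p^{2/3}$.
\end{lemma}
\begin{proof}
We have $h_2(p)\le p\ln(e/p)/\ln2$. For $0<a<1$, the function $p^{1-a}\ln(e/p)$ is largest when $\ln(e/p)=1/(1-a)$, where it equals $e^{-a}/(1-a)$. Take $a=1/2$ and $a=2/3$.
\end{proof}

\begin{lemma}\label{lem:bit}
Let $\beta$ be a uniform bit, and let $W$ have the discrete law $P_b$ when $\beta=b$. Then
\[
I(W;\beta)\le\sum_w\frac{(P_0(w)-P_1(w))^2}{2(P_0(w)+P_1(w))}\le\Hel(P_0,P_1).
\]
\end{lemma}
\begin{proof}
The expansion
\[
1-h_2(p)=\frac1{\ln2}\sum_{k\ge1}\frac{(2p-1)^{2k}}{2k(2k-1)}
\]
has positive coefficients that sum to $1$, so $1-h_2(p)\le(2p-1)^2$. Apply this with $p=P_0(w)/(P_0(w)+P_1(w))$ and average over $w\sim(P_0+P_1)/2$. This proves the first inequality. The second follows from $(\sqrt s+\sqrt t)^2\le2(s+t)$.
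\end{proof}

\section{Guarantee on the error probability of the vote}

The next lemma takes the place of independence between voters. It is a weighted form of the tail bound of \cite{GLSS15}, with the same proof.

\begin{lemma}\label{lem:tail}
Let $\tau$ be uniform on $\{0,1\}^k$, and let $\omega$ be an independent random variable with finite range. Let $J(\omega)\subseteq[k]$ satisfy $\PP(j\in J(\omega))\le\rho$ for every $j$. Suppose $g(\omega,\tau)\in\{0,1\}$ depends on $\tau$ only through $\tau_{J(\omega)}$, and put $p=\E\,g(\omega,\tau)$. For every $t\in(0,1)$ with $t\ge p$,
\[
\PP_\tau\big(\E_\omega\, g(\omega,\tau)\ge t\big)\le
\Big(\frac pt\Big)^{t/\rho}\Big(\frac{1-p}{1-t}\Big)^{(1-t)/\rho}.
\]
\end{lemma}
\begin{proof}
Let $\nu$ be the probability on the left, and assume $\nu>0$. Let $U$ be the uniform law of $\tau$, and let $P$ be $U$ conditioned on the event in question. Put $\delta_j=1-H_P(\tau_j\mid\tau_1,\dots,\tau_{j-1})\ge0$. Then
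\[
\sum_j\delta_j=\KL(P\|U)=\log(1/\nu).
\]
For a fixed set $J$, the chain rule gives
\[
\KL(P_J\|U_J)=\sum_{j\in J}\big(1-H_P(\tau_j\mid\tau_{J\cap[j-1]})\big)\le\sum_{j\in J}\delta_j .
\]
Averaging over $\omega$, the divergence between the laws of $(\omega,\tau_{J(\omega)})$ under $\tau\sim P$ and under $\tau\sim U$ is at most $\rho\log(1/\nu)$.

The bit $g$ is a function of $(\omega,\tau_{J(\omega)})$. Its mean is at least $t$ under the first law and equals $p\le t$ under the second. Data processing and the monotonicity of the binary divergence give
\[
t\log\frac tp+(1-t)\log\frac{1-t}{1-p}\le\rho\log\frac1\nu ,
\]
which is the claim.
\end{proof}

\section{Entropy of the voting learner and Proof of the Main Theorems}

Fix a realizable supersample $\sz$. By subadditivity,
\begin{equation}\label{eq:subadd}
\eCMI_{\sz}(A)\le H(L)\le\sum_{i,b}h_2\big(\PP(L_{i,b}=1)\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
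Run Algorithm~\ref{alg:vote} with $Q$ uniform on $[n]^m$. Each index occurs in $\omega\sim Q$ with probability at most $m/n\le1/5$. Define
\[
g_{i,b}(\omega,\sigma_{-i})=\one[i\notin\omega]\cdot\one\big[\cB((\sz_\sigma)_\omega)\text{ errs on }z_{i,b}\big],
\qquad e_{i,b}=\E\,g_{i,b}.
\]
The first factor ensures that $g_{i,b}$ does not depend on $\sigma_i$.

\emph{The sum of the error probabilities.} Since $\sigma_i$ is uniform and independent of $(\omega,\sigma_{-i})$, we have $e_{i,0}+e_{i,1}=2\,\E\,g_{i,\sigma_i}$. Hence
\[
\sum_{i,b}e_{i,b}\le2\,\E\sum_i\one\big[\cB((\sz_\sigma)_\omega)\text{ errs on }z_{i,\sigma_i}\big]\le2nR(m).
\]
The last step holds for each fixed $\sigma$, because $(\sz_\sigma)_\omega$ is an i.i.d.\ sample from the empirical distribution of $\sz_\sigma$, which is realizable.

\emph{The entropy of one loss.} The tuples containing $i$ have weight at most $1/5$. By \eqref{eq:voteerr}, the event $L_{i,b}=1$ therefore requires both $\sigma_i\neq b$ and $\E_\omega g_{i,b}\ge3/10$. These two events are independent. Lemma~\ref{lem:tail} with $\tau=\sigma_{-i}$, $\rho=1/5$ and $t=3/10$ gives
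\[
\PP(L_{i,b}=1)\le\frac12\Big(\frac{10\,e_{i,b}}3\Big)^{3/2}\Big(\frac{10}7\Big)^{7/2}.
\]
This also holds when $e_{i,b}>3/10$, since the right side then exceeds $1/2$. By Lemma~\ref{lem:power},
\[
h_2\big(\PP(L_{i,b}=1)\big)\le2.23\cdot2^{-2/3}\cdot\frac{10}3\cdot\Big(\frac{10}7\Big)^{7/3}e_{i,b}\le11\,e_{i,b},
\]
where we used $2^{-2/3}<0.63$ and $(10/7)^{7/3}<2.3$. Now \eqref{eq:subadd} gives $\eCMI_{\sz}(A)\le22\,nR(m)$. No step used that the labels are binary.
\end{proof}

For the one-inclusion rule we can subsample without replacement, which improves the constant.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
The case $n=1$ is trivial, so let $n\ge2$. Put $m=\lfloor(n-1)/6\rfloor$, so that $m+1\ge n/6$. Run Algorithm~\ref{alg:vote} with the rule of Fact~\ref{fact:oig} as $\cB$ and with $Q$ uniform on the $m$-element subsets of $[n]$. For a uniform $m$-element subset $\omega$ of $[n]\setminus\{i\}$, define
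\[
g_{i,b}(\omega,\sigma_{-i})=\one\big[\cB((\sz_\sigma)_\omega)\text{ errs on }z_{i,b}\big],\qquad e_{i,b}=\E\,g_{i,b}.
\]

If $i$ is uniform on $[n]$ and $\omega$ is then drawn in this way, $i$ is uniform on the set $\omega\cup\{i\}$ conditionally on that set. Applying Fact~\ref{fact:oig} for each fixed $\sigma$ yields
\[
\sum_{i,b}e_{i,b}=2\sum_i\E\,g_{i,\sigma_i}\le\frac{2nd}{m+1}\le12d .
\]

Fix $(i,b)$ and write $p=e_{i,b}$. By \eqref{eq:voteerr}, the event $L_{i,b}=1$ requires $\sigma_i\ne b$ and
\[
\E_\omega\, g_{i,b}\ge\frac{1/2-m/n}{1-m/n}\ge\frac25 .
\]
Let $\nu=\PP(\E_\omega g_{i,b}\ge2/5)$. We claim that $\nu\le16p^2$, which is trivial for $p>2/5$. Each $j\neq i$ lies in $\omega$ with probability $m/(n-1)\le1/6$. So for $p\le2/5$, Lemma~\ref{lem:tail} gives
\[
\nu\le\frac{25}4\,p^2\left[\frac{5p}2\Big(\frac{5(1-p)}3\Big)^{9}\right]^{2/5}.
\]
The bracket is largest at $p=1/10$, where it equals $(3/2)^9/4<10$. Since $\frac{25}4\cdot10^{2/5}<16$, the claim follows.

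Thus $\PP(L_{i,b}=1)\le\nu/2\le8e_{i,b}^2$. By Lemma~\ref{lem:power}, the entropy of $L_{i,b}$ is at most $1.76\sqrt8\,e_{i,b}\le5e_{i,b}$. Summing in \eqref{eq:subadd} gives $60d$.
\end{proof}

\section{CMI of the posterior sampling learner}

We first bound the CMI of $A_\pi$ on average over $\pi$, and then remove the prior.

\subsection{A prior on concepts}

Put $\psi(u)=(u+u^2)/2$.

\begin{lemma}\label{lem:two}
Let $\pi$ be a finitely supported distribution, and let $V_0,V_1$ be sets with $\pi(V_0\cap V_1)>0$. Put $P_b=\pi(\cdot\mid V_b)$ and $u_b=1-P_b(V_0\cap V_1)$. If $\beta$ is a uniform bit and $W\sim P_\beta$, then
\[
I(W;\beta)\le\psi(u_0)+\psi(u_1).
\]
\end{lemma}
\begin{proof}
Outside $V_0\cap V_1$ the two laws have disjoint supports. On $V_0\cap V_1$ we have $P_b=(1-u_b)\,\pi(\cdot\mid V_0\cap V_1)$. The first inequality of Lemma~\ref{lem:bit} therefore reads
\[
I(W;\beta)\le\frac{u_0+u_1}2+\frac{(u_0-u_1)^2}{2(2-u_0-u_1)} .
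\]
By symmetry assume $u_0\ge u_1$. Since
\[
u_0(2-u_0-u_1)-(u_0-u_1)=(u_0+u_1)(1-u_0)\ge0,
\]
the last fraction is at most $u_0(u_0-u_1)/2\le u_0^2/2$.
\end{proof}

The following lemma is due to Haussler \cite{Hau95}.

\begin{lemma}\label{lem:var}
Let $x_1,\dots,x_k\in\cX$, let $h$ be a random member of $\cH$, and put $Y_j=h(x_j)$. Then $\sum_j\Var(Y_j\mid Y_{-j})\le d$.
\end{lemma}
\begin{proof}
Given $Y_{-j}$, let $a$ be the probability that $Y_j=1$. Every prediction of $Y_j$ from $Y_{-j}$ errs with conditional probability at least $\min(a,1-a)\ge a(1-a)$. The $k$ predictions of the rule in Fact~\ref{fact:oig} make at most $d$ errors in total.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $\pi$ be a finitely supported prior on $\cH$. For every $\sx$ and every $\mu$,
\[
\E_{h\sim\pi}\CMI_{\sx^h}(A_\pi)\le3d,
\qquad
\E_{h\sim\pi}\CMI_{\D_{\mu,h}}(A_\pi)\le\frac{3dn}{n+1}.
\]
\end{lemma}
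\begin{proof}
Fix $\sx$ and a concept $h$ with $\pi(h)>0$, and let $\sz=\sx^h$. Let $u_i(\sigma,h)$ be the probability that $A_\pi(\sz_\sigma)$ errs on the ghost $z_{i,1-\sigma_i}$.

Fix $i$ and $\sigma_{-i}$, and let $V_b$ be the set of concepts consistent with the training sample when $\sigma_i=b$. Both sets contain $h$. A member of $V_b$ lies outside $V_{1-b}$ exactly when it errs on $z_{i,1-b}$. So the two numbers in Lemma~\ref{lem:two} are the values of $u_i(\sigma,h)$ at $\sigma_i=0$ and at $\sigma_i=1$. Lemmas~\ref{lem:coord} and~\ref{lem:two} give
\[
\CMI_{\sx^h}(A_\pi)\le2\sum_i\E_\sigma\,\psi\big(u_i(\sigma,h)\big).
\]

Now draw $h\sim\pi$ and put $Y_{i,b}=h(x_{i,b})$. Fix $\sigma$, condition on the training labels, and let $a$ be the conditional probability that $Y_{i,1-\sigma_i}=1$. The learner also predicts $1$ at this ghost with probability $a$. Hence $u_i$ equals $1-a$ with probability $a$, and equals $a$ otherwise. The conditional mean of $\psi(u_i)$ is
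\[
a\,\psi(1-a)+(1-a)\,\psi(a)=\tfrac32\,a(1-a).
\]
Therefore
\begin{equation}\label{eq:varbound}
\E_{h\sim\pi}\CMI_{\sx^h}(A_\pi)\le3\sum_i\E_\sigma\Var\big(Y_{i,1-\sigma_i}\,\big|\,(Y_{j,\sigma_j})_{j\in[n]}\big).
\end{equation}

For the first claim, delete $Y_{i,\sigma_i}$ from the conditioning in the $i$-th term, which can only increase it. Then replace $\sigma_i$ by $1-\sigma_i$, which preserves the law of $\sigma$. The right side of \eqref{eq:varbound} is thus at most
\[
3\,\E_\sigma\sum_i\Var\big(Y_{i,\sigma_i}\,\big|\,(Y_{j,\sigma_j})_{j\neq i}\big)\le3d,
\]
by Lemma~\ref{lem:var}.

For the second claim, average \eqref{eq:varbound} over $\sx\sim\mu^{2n}$. The $n$ training points and the $i$-th ghost are exchangeable and independent of $h$. By Lemma~\ref{lem:var} with $k=n+1$, each of the $n$ variances has mean at most $d/(n+1)$.
\end{proof}

\subsection{A prior on marginals and concepts}

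\begin{lemma}\label{lem:hel}
For every finitely supported prior $\pi$ on $\cM\times\cH$,
\[
\E_{(\mu,h)\sim\pi}\CMI_{\D_{\mu,h}}(A_\pi)\le16d+8n\,r_{n-1}(\cM).
\]
\end{lemma}
\begin{proof}
Write $\D_\theta=\D_{\mu_\theta,h_\theta}$, with density $p_\theta(x,y)=f_\theta(x)\one[h_\theta(x)=y]$. Draw $\theta\sim\pi$. Given $\theta$, draw a sample $T$ of size $n-1$ and two further examples $z,z'$, all i.i.d.\ from $\D_\theta$. Write $\pi_T$, $\pi_{T,z}$ and $\pi_{T,z'}$ for the corresponding posteriors, which are almost surely defined. The output of $A_\pi$ is a function of a posterior draw, so Lemmas~\ref{lem:coord} and~\ref{lem:bit} give
\begin{equation}\label{eq:h1}
\E_\theta\CMI_{\D_\theta}(A_\pi)\le n\,\E\,\Hel(\pi_{T,z},\pi_{T,z'}).
\end{equation}

For i.i.d.\ vectors $v,v'$ in a Hilbert space and any fixed vector $a$,
\begin{equation}\label{eq:hilbert}
\E\|v-v'\|^2=2\,\E\|v-\E v\|^2\le2\,\E\|v-a\|^2 .
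\end{equation}
This applies to $\Hel$, which is the squared $L^2$ distance between square roots of densities. Given $(\theta,T)$, the posteriors $\pi_{T,z}$ and $\pi_{T,z'}$ are i.i.d. Hence
\begin{equation}\label{eq:h2}
\E\,\Hel(\pi_{T,z},\pi_{T,z'})\le2\,\E\,\Hel(\pi_{T,z},\pi_T).
\end{equation}

Given $T$ alone, $z$ has the law $\bar\D$ with density $\bar p=\sum_\theta\pi_T(\theta)p_\theta$, and $\pi_{T,z}(\theta)=\pi_T(\theta)p_\theta(z)/\bar p(z)$. Let $\hat\D$ be any distribution computed from $T$. Then
\begin{align}
\E\big[\Hel(\pi_{T,z},\pi_T)\,\big|\,T\big]
&=\sum_\theta\pi_T(\theta)\,\Hel(\D_\theta,\bar\D)\notag\\
&\le\sum_{\theta,\theta'}\pi_T(\theta)\pi_T(\theta')\,\Hel(\D_\theta,\D_{\theta'})
\le2\sum_\theta\pi_T(\theta)\,\Hel(\D_\theta,\hat\D).\label{eq:h3}
\end{align}
The equality is a direct substitution. The inequalities follow from the convexity of $\Hel$ and from \eqref{eq:hilbert}. By \eqref{eq:h1}, \eqref{eq:h2} and \eqref{eq:h3}, the average CMI is at most $4n\,\E\,\Hel(\D_\theta,\hat\D)$.

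Take $\hat\D=\D_{\hat\mu,\hat h}$. Here $\hat\mu$ is an estimator of the marginal, and $\hat h$ is the one-inclusion rule for the finite class $\{h_\theta\}$, trained on $T$. We identify points on which all the $h_\theta$ take the same values, so that $\hat h$ is measurable. By the triangle inequality,
\[
\Hel(\D_\theta,\hat\D)
\le2\,\Hel(\D_\theta,\D_{\mu_\theta,\hat h})+2\,\Hel(\D_{\mu_\theta,\hat h},\D_{\hat\mu,\hat h})
=4\,\er_{\D_\theta}(\hat h)+2\,\Hel(\mu_\theta,\hat\mu).
\]
The first term on the right has mean at most $4d/n$ by Fact~\ref{fact:oig}. Taking the infimum over $\hat\mu$ completes the proof.
\end{proof}

\subsection{Removing the prior}

A \emph{mixture} of finitely many learners picks one of them at random, independently of the sample, and runs it. Mixtures preserve properness and consistency. Mutual information is convex in the channel, so the CMI of a mixture is at most the corresponding average of the CMIs.

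\begin{lemma}\label{lem:minimax}
Let $\Theta$ be finite, and let each $F_\theta$, $\theta\in\Theta$, be a functional of the form $\CMI_{\sz}$ or $\CMI_{\D}$. Suppose that for every prior $\pi$ on $\Theta$ there is a learner $A_\pi$ with $\E_{\theta\sim\pi}F_\theta(A_\pi)\le C$. Then, for every $\delta>0$, some mixture $A$ of these learners has $\max_\theta F_\theta(A)<C+\delta$.
\end{lemma}
\begin{proof}
Let $\mathcal K\subseteq\mathbb{R}^\Theta$ consist of the vectors that dominate $(F_\theta(A))_\theta$ coordinatewise for some mixture $A$. This set is convex. If the conclusion fails, $\mathcal K$ is disjoint from the open convex set $(-\infty,C+\delta)^\Theta$. A separating hyperplane has a nonnegative normal, which we scale to a prior $\pi$. Then $\E_{\theta\sim\pi}F_\theta(A_\pi)\ge C+\delta$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lift}
Let $\cM$ be totally bounded in total variation. Suppose $\E_{(\mu,h)\sim\pi}\CMI_{\D_{\mu,h}}(A_\pi)\le C$ for every finitely supported prior $\pi$ on $\cM\times\cH$. Then, for every $\varepsilon>0$, some proper consistent learner $A$ has $\CMI_{\D_{\mu,h}}(A)\le C+\varepsilon$ for all $\mu\in\cM$ and $h\in\cH$.
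\end{lemma}
\begin{proof}
We have $\mathrm{TV}(\D_{\mu,h},\D_{\mu',h'})\le\mathrm{TV}(\mu,\mu')+\mu'(h\ne h')$. By Fact~\ref{fact:cover}, the family $\mathcal P=\{\D_{\mu,h}:\mu\in\cM,\,h\in\cH\}$ is therefore totally bounded.

We first fix the fallback rule. List the concepts of a countable dense subset of $\mathcal P$, and return the first one that is consistent with the sample. Under each $\D\in\mathcal P$ the list contains concepts of arbitrarily small error, so this succeeds almost surely. On the remaining null set, return any consistent concept.

Apply Lemma~\ref{lem:minimax} to a finite $\delta$-net of $\mathcal P$. The resulting learner $A$ has $\CMI_{\D'}(A)\le C+\delta$ for every $\D'$ in the net. If $\mathrm{TV}(\D,\D')\le\delta$, the two laws of the supersample are within total variation $2n\delta$. Since $0\le\CMI_{\sz}(A)\le n$, we get $\CMI_{\D}(A)\le C+\delta+2n^2\delta$. Take $\delta=\varepsilon/(1+2n^2)$.
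\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Part (a) is the first claim of Lemma~\ref{lem:avg}. For (b), combine its second claim with Lemma~\ref{lem:lift}, taking $\cM=\{\mu\}$ and $\varepsilon=3d/(n+1)$.

For (c), let $\Theta\subseteq\cH$ contain one concept for each realizable labeling of $\sx$, and let the fallback rule use $\Theta$ whenever possible. Only finitely many training samples can arise from $\sx$. The channels that map each of them to a consistent member of $\Theta$ form a compact set, on which $\max_{h\in\Theta}\CMI_{\sx^h}$ is continuous. By Lemmas~\ref{lem:avg} and~\ref{lem:minimax}, the infimum of this function is at most $3d$, and by compactness it is attained. On all other realizable samples, output any consistent concept.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Combine Lemmas~\ref{lem:hel} and~\ref{lem:lift} with $\varepsilon=d$.
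\end{proof}

\section{Lower bounds}

We now prove Theorem~\ref{thm:lower}. The target consists of one path in each of $d$ wide trees. In each tree, a learner cannot guess how the path continues below its deepest training point, and so it misses about one positive ghost. Its losses expose that ghost and also that training point, which costs two bits. A proper learner must in addition follow a wrong path, and this exposes one more ghost.

\paragraph{The class.}
Take $d$ complete $q$-ary trees of depth $K$, where $q\ge2$. The domain consists of their non-root nodes, $M$ in total, and one extra point $\bot$. For a tuple $W=(W_1,\dots,W_d)$ with one leaf from each tree, the concept $h_W$ equals $1$ exactly at the nodes on the paths to these leaves. No two nodes of one tree are shattered, while one node from each tree forms a shattered set. So the VC-dimension is $d$. Let $W$ be uniform.

\paragraph{Two experiments.}
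Let $n>M$ and $0<\lambda<1$. We treat the two claims of the theorem together.
\begin{itemize}[itemsep=1pt]
\item \emph{Fixed supersample.} Each node occurs once in $\sx$, paired with $\bot$, and the remaining pairs are $(\bot,\bot)$. Put $\alpha=1$.
\item \emph{Random supersample.} The marginal $\mu$ gives mass $\lambda/n$ to each node and the rest to $\bot$, and $\sx\sim\mu^{2n}$. Put $\alpha=\lambda$.
\end{itemize}
In both cases we must bound $\mathcal I=I(L;\sigma\mid W,\sx)$ from below, and we may assume $\mathcal I\le3d$. Let $N$ be the number of nodes that the output misclassifies. Then
\begin{equation}\label{eq:N}
\alpha\,\E N\le\E|L|\le\mathcal I\le3d .
\end{equation}
The first inequality is immediate in the fixed experiment. In the random one it holds because the ghost points are independent of the target and the output. The second follows from the argument for \eqref{eq:gen}.

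For $c\in[d]$, let $v_c$ be the deepest node on the path to $W_c$ that occurs in the training sample, or the root if there is none. Let $g_c$ be the number of nodes of this path strictly below $v_c$. Let $F_c$ be the event that the output gives the label $1$ to at least one of these $g_c$ nodes.

\begin{lemma}\label{lem:guess}
In both experiments, $\PP(F_c)\le(2K+3d/\lambda)/\sqrt q$.
\end{lemma}
\begin{proof}
Condition on $\sx$, $\sigma$, the randomness of the learner, and the leaves of the other trees. The leaf $W_c$ is still uniform. The positive training nodes in tree $c$ are exactly the training nodes on the path to $v_c$. So $v_c$ determines the training labels, and hence the output.

For a node $v$ of depth $j\ge0$, let $C_v$ be the set of leaves $W_c$ that lead to $v_c=v$. Call $v$ \emph{small} if $0<|C_v|<q^{K-j-1/2}$. No node of depth $K$ is small, so
\[
\PP(v_c\text{ is small})\le\sum_{j=0}^{K-1}q^j\cdot q^{K-j-1/2}\cdot q^{-K}=K/\sqrt q .
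\]
Suppose $v_c=v$ is not small. Then $W_c$ is uniform on $C_v$. A fixed node strictly below $v$ has at most $q^{K-j-1}$ leaves under it, so it lies on the true path with probability at most $1/\sqrt q$.

Take a union bound over the nodes of tree $c$ that the output labels $1$. There are at most $K+N$ of them. Removing the conditioning gives
\[
\PP(F_c)\le\frac{K}{\sqrt q}+\frac{K+\E N}{\sqrt q},
\]
and $\E N\le3d/\lambda$ by \eqref{eq:N}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\eta\in(0,1/2)$. Choose $\lambda\le\eta/4$ with $\lambda/(e^\lambda-1)\ge1-\eta/4$. Next choose $K$ with $\max(2^{-K},e^{-\lambda K})\le\eta/4$. By Lemma~\ref{lem:guess}, we can then choose $q$ so that $K\,\PP(F_c)\le\eta/4$. Finally let $n$ be large. None of these choices depends on the learner.

\emph{Counting losses.} Put $\kappa=2$ if $A$ is proper, and $\kappa=1$ otherwise. Outside $F_c$ there are at least $g_c$ false negatives in tree $c$. A proper output has as many false positives as false negatives there, since all paths have $K$ nodes. Hence
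\[
\E|L|\ge\alpha\,\E N\ge\kappa\sum_c\big(\alpha\,\E g_c-\eta/4\big).
\]
In the fixed experiment, $\alpha\,\E g_c=\sum_{j=1}^K2^{-j}=1-2^{-K}$. In the random one,
\[
\alpha\,\E g_c=\lambda\sum_{j=1}^K\Big(1-\frac{j\lambda}n\Big)^n\ \longrightarrow\ \frac{\lambda(1-e^{-\lambda K})}{e^\lambda-1}\ge1-\frac\eta2
\qquad(n\to\infty).
\]
So for large $n$ we have $\E|L|\ge\kappa d(1-\eta)$ in both cases.

\emph{Locating one training point per tree.} Consider the positions of the supersample that hold a positive node of tree $c$ and have loss $0$. If there are any, take the first position among those whose node is deepest. \emph{Mark} it if the other member of its pair is $\bot$ and has loss $0$. The marks are determined by $(L,W,\sx)$. Different trees mark different pairs, and a marked pair contains no loss.

Let $G_c$ be the event that tree $c$ has a mark and that the marked position is a training position. By consistency, $G_c$ holds whenever all of the following do:
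\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $F_c$ fails;
\item $v_c$ is not the root;
\item $v_c$ does not occur among the ghosts;
\item every pair contains $\bot$, and so does the training sample.
\end{enumerate}
Conditions (i) and (ii) each fail with probability at most $\eta/4$. Conditions (iii) and (iv) always hold in the fixed experiment. In the random one, (iii) fails with probability at most $\lambda\le\eta/4$, and (iv) fails with probability at most $n(M\lambda/n)^2+(M\lambda/n)^n$, which tends to $0$. Thus $\PP(G_c)\ge1-\eta$ for large $n$.

\emph{Decoding.} From $(L,W,\sx)$ we form a distribution $\gamma_i$ on the two values of $\sigma_i$. If pair $i$ contains a loss, then consistency determines $\sigma_i$, and $\gamma_i$ puts mass $1$ on that value. If pair $i$ is marked, $\gamma_i$ puts mass $1-\eta$ on the value that makes the marked position a training position. Otherwise $\gamma_i$ is uniform.

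Conditional entropy is at most cross-entropy, so Lemma~\ref{lem:coord} gives
\begin{align*}
\mathcal I&\ge\sum_i\big(1-H(\sigma_i\mid L,W,\sx)\big)\ge\E\sum_i\log\big(2\gamma_i(\sigma_i)\big)\\
&\ge\E|L|+d\Big[(1-\eta)\log(2-2\eta)-\eta\log\frac1\eta\Big].
\end{align*}
The bracket tends to $1$ as $\eta\to0$. Together with $\E|L|\ge\kappa d(1-\eta)$, this gives $\mathcal I\ge(\kappa+1)d-\varepsilon$ once $\eta$ is small enough.
\end{proof}

\section{Distributional eCMI}

For an i.i.d.\ supersample, three voters suffice \cite{HW26}. Using them in Algorithm~\ref{alg:vote} lowers the constant $192$ of \cite{HW26} to $13/3$. It also removes their assumption on the training error of the base learner.

\begin{theorem}\label{thm:dist}
Let $m=\lfloor n/3\rfloor$, let $\D$ be realizable, and let $\cB$ be a deterministic base learner with $\E_{S\sim\D^m}\er_{\D}(\cB(S))\le R(m)$. Let $A$ be Algorithm~\ref{alg:vote} with $Q$ uniform on three fixed disjoint blocks of $m$ indices. Then $\eCMI_{\D}(A)\le\frac{13}3\,nR(m)$. With the one-inclusion rule as $\cB$, this is at most $13d$.
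\end{theorem}
\begin{proof}
Fix $(i,b)$, and condition on $\sz$ and on $\sigma_i\ne b$. The three voters are then independent. Let $p_1,p_2,p_3$ be their probabilities of erring on $z_{i,b}$, and put $s=p_1+p_2+p_3$. By \eqref{eq:voteerr},
\[
\PP(L_{i,b}=1\mid\sz)\le\tfrac12(p_1p_2+p_1p_3+p_2p_3)\le s^2/6 .
\]
Lemma~\ref{lem:power} bounds the corresponding entropy by $1.76\,s/\sqrt6$. Under $\sz\sim\D^{2n}$ a ghost is independent of the training sample, so $\E s\le3R(m)$. Summing over the $2n$ positions in \eqref{eq:subadd} gives $1.76\sqrt6\,nR(m)\le\frac{13}3\,nR(m)$. For the last claim, use $d/(m+1)\le3d/n$.
\end{proof}

\section{Conclusions}

Worst-case eCMI of order $d$ requires neither randomness nor training error. For deterministic consistent learners, the best constant lies between $2$ and $60$. For proper consistent learners that know the marginal or the unlabeled supersample, the best constant is exactly $3$, and it is the same for CMI and for eCMI.

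Two questions remain. One is the exact constant for improper learners. The other is whether an improper learner can have CMI $O(d)$ with no restriction on the marginal. Theorem~\ref{thm:family} does not reach that case, because arbitrary marginals cannot be estimated in Hellinger distance at a uniform rate.

\end{document}
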